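# Simultaneous directional inference from the most null distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence bounds on the numbers of positive and negative parameters that hold simultaneously over all subsets of $n$ parameters. We ask how tight they can be, and how much they lose relative to bounds on the number of non-zero parameters. For any one-parameter exponential family, consider the effect distributions that fit a confidence band for the data. We prove that one with the largest atom at zero is least favourable for both signs, and remains so, up to the width of the band, within every interval of observed values. A single linear program therefore yields all the directional bounds, and the overall bounds for the two signs add up exactly to the bound on the number of non-zero parameters. For Gaussian statistics the bounds are valid in finite samples under unknown correlation, given a bound on its largest eigenvalue. At every effect distribution and for every interval, they are as tight as any valid bounds tailored to that distribution, directional or not, up to sampling error and a polylogarithmic factor in the effective sample size. In particular they are consistent, whereas closed testing of $p$-values fails to count a fixed fraction of the non-zero parameters whenever both signs occur.

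## 1 Introduction

Suppose that $X_i$ is a test statistic for a real parameter $\theta_i$, $i\in[n]=\{1,\ldots,n\}$. Following Tukey (1991), we want to learn the signs of the parameters, and not only that they differ from zero. For $\mathcal I\subseteq[n]$, let $n^+(\mathcal I)$, $n^-(\mathcal I)$ and $n^0(\mathcal I)$ count the positive, negative and zero parameters in $\mathcal I$. Heller and Solari (2024) introduced lower bounds that satisfy

$$
\mathbb P_\theta\big(n^+(\mathcal I)\ge \ell^+(\mathcal I),\ \ n^-(\mathcal I)\ge \ell^-(\mathcal I)\ \text{ for all }\mathcal I\big)\ge 1-\alpha. \tag{1}
$$

In a meta-analysis, such bounds state how many studies show benefit and how many show harm, within any group of studies chosen after seeing the data.

Call $|\mathcal I|-\ell^+(\mathcal I)-\ell^-(\mathcal I)$ the number of *unresolved* parameters in $\mathcal I$. It is an upper confidence bound on $n^0(\mathcal I)$, so directional inference is at least as hard as undirected inference. One might expect it to be much harder, since data can reveal that many parameters are non-zero while leaving their signs open.

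We determine how small the number of unresolved parameters can be. We find that essentially none of it is due to asking for the signs.

### 1.1 Existing procedures

Shaffer (1980) and Finner (1999) proved directional error control for stepwise and closed testing procedures with independent statistics. Heller and Solari (2024) obtained (1) by *directional closed testing* (DCT), which applies the bounds of Goeman and Solari (2011) to the one-sided hypotheses favoured by the data. They tightened the bounds by partitioning, for the case where zeros may be counted with the negative parameters. They note that the undirected closed testing bound is at least $\ell^++\ell^-$. They do not address optimality, and they leave general dependence open.

A second line of work uses the parametric form of the noise. Cai, Jin and Low (2007), Jin (2008) and Carpentier and Verzelen (2019) estimate or bound the total number of non-zero normal means, with worst-case optimality results over classes of signals. Closest to our construction, Brennan, Vinayak and Jamieson (2020) minimize the mass above a threshold over all effect distributions in a Kolmogorov–Smirnov band, and give matching lower bounds for two-point mixtures. Ignatiadis and Wager (2022) optimize posterior sign probabilities over such bands, solving a separate problem for each target.

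Stephens (2017) instead fits a single unimodal prior, penalized towards a large null proportion so as to be conservative, and reports its posterior sign probabilities. This approach has no finite-sample confidence guarantee.

### 1.2 Overview of the results

Our first result, Theorem 3.1, is deterministic. Among the effect distributions in a band, maximizing the atom at zero solves the optimization problems for both signs exactly. Up to the width of the band, it also solves them within all intervals of observed values. So a "most null" fitted prior is conservative for signs, with no shape assumption. This gives a procedure satisfying (1) (Theorem 3.2), including for dependent Gaussian statistics (Proposition 3.3).

Our second result, Theorem 4.2, shows that this procedure is nearly optimal at each individual effect distribution. No smoothness, sparsity, separation or tail condition is imposed. The comparison includes procedures that are tailored to the distribution, are valid for one subset only, and make no claim about signs.

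We collect the background in § 2, give the procedure in § 3, and study its optimality in § 4. Proofs are in Appendix A.

## 2 Background and notation

**The model.** Each $X_i$ has distribution $P_{\theta_i}$, where $P_t(dx)=e^{tx-\psi(t)}P_0(dx)$ is a natural exponential family. The main example is $P_t=N(t,1)$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. For a finite signed measure $\mu$ on the parameter space, put

$$
P_\mu=\int P_t\,\mu(dt),\qquad P^+_\mu=\int_{t>0}P_t\,\mu(dt),\qquad P^-_\mu=\int_{t<0}P_t\,\mu(dt),\qquad F_\mu(x)=P_\mu(-\infty,x].
$$

An *interval* is a set $A=(a,b]\cap\mathbb R$ with $-\infty\le a<b\le\infty$. We write $\mathcal I_A=\{i:X_i\in A\}$. For a function $u$, let $u(\partial A)=u(a)+u(b)$, where an infinite endpoint contributes zero. With $\mu_\theta=\sum_i\delta_{\theta_i}$, the expectation of $n^\pm(\mathcal I_A)$ is $P^\pm_{\mu_\theta}(A)$.

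**The Chebyshev–Markov–Stieltjes inequalities.** When finitely many moments of a distribution are known exactly, the range of its distribution function at a point equals the largest atom it can have there (Karlin and Studden, 1966). Krein and Nudelman (1977) also let the moments vary in a box, under conditions that place certain vertices of the box inside the moment cone. A confidence band need not meet such conditions. Theorem 3.1 is an inequality of this type for arbitrary bands, and for all intervals at once.

**Results used in the proofs.**

- **(F1)** If $t_0<\dots<t_k$, a non-zero sum $\sum_i c_ie^{t_ix}$ has at most as many real zeros, counted with multiplicity, as $c_0,\ldots,c_k$ has sign changes (Pólya and Szegő, 1976, Part V).
- **(F2)** A non-zero vector in a subspace of $\mathbb R^d$ is *elementary* if its support is minimal. Any vector of the subspace supported within that support is a multiple of it. Every vector $v$ of the subspace is a finite sum of elementary vectors, each of whose non-zero coordinates has the same strict sign as the corresponding coordinate of $v$ (Rockafellar, 1969).
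- **(F3)** Given a finite measure on a set and finitely many bounded measurable functions, some finitely supported measure on that set gives these functions the same integrals (Richter, 1957).
- **(F4)** If $Z\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and largest eigenvalue at most $\Lambda$, then $\mathbb E\prod_i u_i(Z_i)\le\prod_i\{\mathbb E\,u_i(Z_i)^\Lambda\}^{1/\Lambda}$ for measurable $u_i\ge0$ (Chen, Dafnis and Paouris, 2015, Theorem 1).

## 3 Bounds from the most null distribution

Let $\mathcal T$ be a compact set in the interior of the natural parameter space, with $0\in\mathcal T$. Given real numbers $x_j,\underline F_j,\overline F_j$, define

$$
\mathcal M=\big\{\mu\ge0\text{ on }\mathcal T:\ \mu(\mathcal T)=n,\ \ \underline F_j\le F_\mu(x_j)\le\overline F_j\ \text{ for }j=1,\ldots,p\big\}. \tag{2}
$$

This set is weakly compact and $\mu\mapsto\mu\{0\}$ is upper semicontinuous. So if $\mathcal M$ is non-empty, it has a member with the largest atom at zero.

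**Theorem 3.1.** *Let $\mu^*$ be any maximizer of $\mu\{0\}$ over $\mathcal M$. For every $\mu\in\mathcal M$, every interval $A$ and both signs,*

$$
P^\pm_\mu(A)\ \ge\ P^\pm_{\mu^*}(A)-|F_\mu-F_{\mu^*}|(\partial A). \tag{3}
$$

*In particular, $\mu^*$ minimizes both $\mu(0,\infty)$ and $\mu(-\infty,0)$, and*

$$
\min_{\mathcal M}\mu(0,\infty)+\min_{\mathcal M}\mu(-\infty,0)=n-\max_{\mathcal M}\mu\{0\}. \tag{4}
$$

By (4), the band certifies as many signs as it certifies non-zero parameters. Inequality (3) extends this to subsets. Since deconvolution is ill-posed, $\mu$ and $\mu^*$ can be far apart, yet the error in (3) involves only their fitted distribution functions at the two endpoints of $A$. The theorem holds for discrete as well as continuous families.

From now on assume that $P_0$ has no atoms. For $\mathcal J\subseteq[n]$ let

$$
\hat F_{\mathcal J}(x)=|\{i\in\mathcal J:X_i\le x\}|,\qquad F_{\mathcal J}(x)=\sum_{i\in\mathcal J}P_{\theta_i}(-\infty,x],
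$$

and write $\hat F=\hat F_{[n]}$. The procedure takes as input a set $\mathcal T$ as above and a non-negative step function $m$ with finitely many jumps, the *margin*. Both may depend on the data. We require:

**(B)** With probability at least $1-\alpha$, all $\theta_i$ lie in $\mathcal T$, and $|\hat F_{\mathcal J}-F_{\mathcal J}|\le m$ on $\mathbb R$ for $\mathcal J=[n]$, $\{i:\theta_i>0\}$ and $\{i:\theta_i<0\}$.

Since $F_\mu$ is continuous and increasing, the requirement $|F_\mu-\hat F|\le m$ reduces to constraints at the jump points of $\hat F$ and $m$. It therefore defines a set of the form (2).

**Procedure 3.1** (Most null distribution).

- **Step 1.** Among measures of mass $n$ on $\mathcal T$ with $|F_\mu-\hat F|\le m$, find one, $\mu^*$, with the largest atom at zero. If there are no such measures, set all bounds to zero and stop.
- **Step 2.** For each interval $A$, put $q^\pm(A)=P^\pm_{\mu^*}(A)-3m(\partial A)$.
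- **Step 3.** For $\mathcal I\subseteq[n]$, put $\ell^\pm(\mathcal I)=\sup\sum_j\{q^\pm(A_j)-|\mathcal I_{A_j}\setminus\mathcal I|\}$. The supremum is over finite, possibly empty, collections of disjoint intervals.

Step 1 is a linear program over measures. Step 3 is the interpolation from a reference family used by Blanchard, Neuvial and Roquain (2020).

**Theorem 3.2.** *Under (B), Procedure 3.1 satisfies (1). Whenever $\mu^*$ exists, for every interval $A$,*

$$
|\mathcal I_A|-\ell^+(\mathcal I_A)-\ell^-(\mathcal I_A)\ \le\ \mu^*\{0\}\,P_0(A)+7m(\partial A). \tag{5}
$$

Here $\mu^*\{0\}$ is the band's upper confidence bound on the number of zeros. So the main term in (5) is the expected number of zeros in $\mathcal I_A$ according to an undirected analysis. For $A=\mathbb R$ the second term vanishes.

### 3.1 Independent and dependent test statistics

**Proposition 3.3.** *(a) If the $X_i$ are independent, then (B) holds with $m=1+\sqrt{(n/2)\log(8n/\alpha)}$ and any $\mathcal T$ that contains all $\theta_i$ with probability at least $1-\alpha/2$.*

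*(b) Let $X\sim N(\theta,\Sigma)$, where $\Sigma$ is an unknown correlation matrix with largest eigenvalue at most $\Lambda$. Put $\kappa=1+\Lambda\log(8n^2/\alpha)$. Then (B) holds with $\mathcal T=[-B,B]$, $B=\max_i|X_i|+\Phi^{-1}(1-\alpha/2)$, and*

$$
m(x)=\min_{k=1,2,\ldots}\big\{\hat F(x+1/k)-\hat F(x-1/k)+k\kappa\big\}. \tag{6}
$$

Part (b) allows correlations of either sign, and $\Lambda=1$ corresponds to independence. The minimum in (6) is attained at some $k\le n$. This margin shrinks wherever the data are sparse, which is needed for optimality at every effect distribution.

## 4 How tight can the bounds be?

In this section $P_t=N(t,1)$. For a finite signed measure $G$, let $f_G(x)=\int\varphi(x-t)\,G(dt)$. For probability measures, let $H(G,G')=\|\sqrt{f_G}-\sqrt{f_{G'}}\|_2$. Taking suprema over probability measures $G'$ with $H(G,G')\le h$, define

$$
\pi(G,h)=\sup G'\{0\},\qquad \omega_A^\pm(G,h)=\sup\{P_G^\pm(A)-P_{G'}^\pm(A)\}.
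$$

These quantities limit every procedure, by the usual two-point argument (Donoho, 1988; Donoho and Liu, 1991).

**Proposition 4.1.** *Consider $n'$ independent Gaussian statistics and a fixed interval $A$. Let $U$ be an upper confidence bound for $n^0(\mathcal I_A)$ and $V$ a lower confidence bound for $n^\pm(\mathcal I_A)$, each of level $1-\alpha$ for all $\theta\in\mathbb R^{n'}$. Suppose the $\theta_i$ are drawn independently from $G$, and put $\lambda=n'\pi(G,h)P_0(A)$. For any $h,K>0$, each of the inequalities*

$$
U\ge\lambda-K\sqrt\lambda,\qquad\qquad n^\pm(\mathcal I_A)-V\ge n'\omega_A^\pm(G,h)-K\sqrt{n'}
$$

*holds with probability at least $1-\alpha-2K^{-2}-h\sqrt{n'}$.*

Procedure 3.1 attains these limits. Let $G_\theta=\mu_\theta/n$ be the empirical distribution of the parameters.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Apply Procedure 3.1 in the setting of Proposition 3.3(b). Put*

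$$
\eta=\kappa/n,\qquad L=\log(1/\eta),\qquad h=\sqrt{\eta L^7},
$$

*and assume $\eta\le1/C$. Let $G$ be any probability measure. Suppose that either $\theta$ is fixed with $G_\theta=G$, or the $\theta_i$ are drawn from $G$ independently of each other and of the noise. Then with probability at least $1-\alpha-C/L$, for all intervals $A$ and all $x$,*

$$
|\mathcal I_A|-\ell^+(\mathcal I_A)-\ell^-(\mathcal I_A)\le(1+Ch)\,n\,\pi(G,h)P_0(A)+7m(\partial A), \tag{7}
$$

$$
0\le n^\pm(\mathcal I_A)-\ell^\pm(\mathcal I_A)\le n\{\omega_A^\pm(G,h)+Ch\}, \tag{8}
$$

$$
m(x)\le C\sqrt{\kappa L\,\{nf_{G_\theta}(x)+\kappa\}}. \tag{9}
$$

To compare the two results, fix $\alpha$ and take $n'=\lfloor n/(\Lambda\log^9n)\rfloor$, so that $h\sqrt{n'}\to0$. The same quantities $\pi$ and $\omega^\pm_A$ then appear in the upper and lower bounds. After division by $n$, the error terms in (7) and (8) are $o(1/\sqrt{n'})$.

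Thus, up to sampling error, the fraction of parameters whose *sign* we leave unresolved is no larger than the fraction that any competitor with $n'$ independent observations must allow to be *zero*. The competitor may be designed for $G$ and $A$, and $G$ may change with $n$. By (8), each directional bound is also optimal on its own, in the same sense.

Some loss through $\Lambda$ is unavoidable, because $\Lambda$ identical copies of $n/\Lambda$ independent statistics have largest eigenvalue $\Lambda$.

### 4.1 Comparison with closed testing

**Corollary 4.3.** *Fix $\alpha$ and $G$, draw the $\theta_i$ independently from $G$, and let $\Lambda=o(n/\log n)$. There is a sequence $\varepsilon_n\to0$ such that, with probability at least $1-\alpha-\varepsilon_n$,*

$$
0\le n^\pm(\mathcal I_A)-\ell^\pm(\mathcal I_A)\le\varepsilon_nn\qquad\text{for all intervals }A.
$$

No choice of combining function gives DCT this property. Its validity extends to a larger model, which we call the *monotone model*. There the $X_i$ are independent with densities $r_i\varphi$. Each index is labelled positive, zero or negative, and $r_i$ is respectively non-decreasing, constant or non-increasing. The next result is a directional form of the identifiability bound of Genovese and Wasserman (2004).

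**Proposition 4.4.** *Let $U$ be a level $1-\alpha$ upper confidence bound for the number of zero labels throughout the monotone model. Suppose the $X_i$ are independent draws from $f_G$, and put $c_G=\inf_x f_G(x)/\varphi(x)$. Then*

$$
\mathbb P(U\ge nc_G-K\sqrt n)\ge1-\alpha-K^{-2}.
$$

*If $G$ gives mass to both signs, then $c_G>G\{0\}$.*

This applies to the number of parameters unresolved by DCT. It also applies, with $2\alpha$ in place of $\alpha$, to the length of the partitioning interval for $n^+$, because zero labels may be relabelled as either sign.

For example, take the random effects model $G=N(0,1)$, where no parameter is zero and $c_G=2^{-1/2}$. As $n\to\infty$, DCT and partitioning leave at least 70% of the parameters unresolved. For Procedure 3.1 this fraction tends to zero.

## 5 Concluding remarks

The gain over closed testing comes from using the form of $P_t$ for $t\ne0$. Proposition 4.4 shows that consistency requires some such assumption, and our guarantee depends on the model being correct.

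The optimality statements concern sets defined by intervals of observed values, although validity holds for all subsets. We have not tuned the margin or the logarithmic factors, and we make no claim of an improvement for small $n$. Convergence in Corollary 4.3 can be slow: for $G$ with a bounded density, its proof gives only $\varepsilon_n=O(L^{-1/2})$.

The margin also makes the procedure unsuitable for individual discoveries. Under independence, one can run it alongside DCT, split $\alpha$ between the two, and report the larger bound.

It remains open whether the logarithmic loss of sample size is necessary. It would also be useful to extend Theorem 3.1 to totally positive families that are not exponential.

## A Proofs

### A.1 A lemma on exponential sums

Part (b) below is closely related to the inequalities for partial Laplace expansions of totally positive determinants due to Gantmacher and Krein, and extended by Fallat and Vishwakarma (2023). We give a direct proof.

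**Lemma A.1.** *Let $g(x)=\sum_{i=0}^kc_ie^{t_ix}$, with $k\ge1$ and $t_0<\dots<t_k$. Suppose $g$ is not identically zero and vanishes at $y_1<\dots<y_k$. Put $s_l=\operatorname{sign}(c_l)$ and $g_l(x)=\sum_{i\le l}c_ie^{t_ix}$.*

*(a) The $c_i$ are non-zero and alternate in sign. The function $g$ has sign $s_l$ on $(y_l,y_{l+1})$, where $y_0=-\infty$ and $y_{k+1}=\infty$.*

*(b) For $0\le l<k$,*

$$
s_l\,g_l>0\ \text{ on }[y_{l+1},\infty),\qquad s_l\,(g-g_l)<0\ \text{ on }(-\infty,y_{l+1}].
$$

*Proof.* By (F1), the coefficients have $k$ sign changes, and the $y_j$ are the only zeros and are simple. Near $-\infty$ the sign of $g$ is $s_0$. This proves (a).

We prove (b) by induction on $k$, the case $k=1$ being immediate. The second inequality is the first one applied to $g(-x)$ with index $k-l-1$. So it suffices to prove the first, which is clear for $l=0$.

Let $l\ge1$. After multiplying by $e^{-t_0x}$ we may assume $t_0=0$. Then $g'$ has $k$ terms, with signs $s_1,\ldots,s_k$, and by Rolle's theorem it has zeros $y_j'\in(y_j,y_{j+1})$ for $1\le j<k$. The induction hypothesis gives

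$$
s_lg_l'>0\ \text{ on }[y_l',\infty),\qquad s_l(g-g_l)'<0\ \text{ on }(-\infty,y_l'].
$$

Since $g-g_l$ tends to zero at $-\infty$, we get $s_l(g-g_l)(y_l')<0$. By (a), $s_lg(y_l')>0$. Hence $s_lg_l(y_l')>0$. As $s_lg_l$ increases from $y_l'$ onwards and $y_l'<y_{l+1}$, the claim follows. ∎

### A.2 Proof of Theorem 3.1

Fix $\mu\in\mathcal M$ and an interval $A$ with endpoints $a<b$.

*Step 1: reduction to finite supports.* Add the finite endpoints of $A$ to the points $x_j$, with vacuous constraints. Apply (F3) separately to the restrictions of $\mu$ and $\mu^*$ to $t>0$ and to $t<0$, preserving the mass and the values of $F$ at all $x_j$. This preserves membership in $\mathcal M$, the atoms at zero, and every term of (3). So we may assume that $\mu$ and $\mu^*$ are supported on a finite set $\mathcal T_0\subseteq\mathcal T$ containing $0$.

*Step 2: elementary directions.* Consider the linear space of vectors

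$$
\big((\nu\{t\})_{t\in\mathcal T_0},\ (F_\nu(x_j))_j\big),
$$

where $\nu$ ranges over signed measures on $\mathcal T_0$ of total mass zero. By (F2), $\mu-\mu^*$ is a sum of measures whose vectors are elementary and agree in sign with that of $\mu-\mu^*$. Their values $|F_\nu(x_j)|$ add up to $|F_\mu-F_{\mu^*}|(x_j)$. It therefore suffices to prove, for each summand $\nu$, that

$$
P_\nu^\pm(A)\ge-|F_\nu|(\partial A). \tag{10}
$$

Fix such a $\nu$. If $\nu\{t\}<0$, then $\mu^*\{t\}>\mu\{t\}\ge0$. If $F_\nu(x_j)>0$, then $F_{\mu^*}(x_j)<F_\mu(x_j)\le\overline F_j$, and similarly for the other sign.

Call a signed measure $\nu'$ on $\mathcal T_0$ *admissible* if it has mass zero, is negative only at points where $\nu$ is negative, and satisfies $\operatorname{sign}F_{\nu'}(x_j)=\operatorname{sign}F_\nu(x_j)$ for all $j$. For such $\nu'$, we have $\mu^*+\varepsilon\nu'\in\mathcal M$ for small $\varepsilon>0$. By maximality,

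$$
\nu'\{0\}\le0\quad\text{for every admissible }\nu'. \tag{11}
$$

In particular $\nu\{0\}\le0$.

*Step 3: the structure of $\nu$.* Let $\nu$ have non-zero masses $\nu_0,\ldots,\nu_k$ at $t_0<\dots<t_k$, where $k\ge1$. The points $x_j$ with $F_\nu(x_j)=0$ cut $\mathbb R$ into intervals. Let $C_1,\ldots,C_r$, from left to right, be those of positive $P_0$-measure, and call them *cells*. Then $P_\nu(C_j)=0$ for every $j$.

Suppose a signed measure $\nu'$ on $\{t_0,\ldots,t_k\}$ satisfies these $r$ equations. It then has mass zero, and its vector is supported within that of $\nu$. So it is a multiple of $\nu$, which shows that $r\ge k$.

On the other hand, the density

$$
g(x)=\frac{dP_\nu}{dP_0}(x)=\sum_i\nu_ie^{-\psi(t_i)}e^{t_ix}
$$

is continuous and integrates to zero over each cell, so it has a zero $y_j\in C_j$. By (F1), $r\le k$. Thus $r=k$ and Lemma A.1 applies to $g$.

We can now find the sign of $F_\nu(x)$. Say that $x$ *splits* $C_j$ if both $C_j\cap(-\infty,x]$ and $C_j\cap(x,\infty)$ have positive $P_0$-measure. If $x$ splits no cell, then $F_\nu(x)=0$. If $x$ splits $C_j$, then

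$$
F_\nu(x)=P_\nu\big(C_j\cap(-\infty,x]\big)=-P_\nu\big(C_j\cap(x,\infty)\big).
$$

When $x<y_j$, the density on the first set has the sign of $\nu_{j-1}$. When $x\ge y_j$, the density on the second set has the opposite sign. In both cases,

$$
\operatorname{sign}F_\nu(x)=\operatorname{sign}\nu_{j-1}\quad\text{if }x\text{ splits }C_j. \tag{12}
$$

So the sign of $F_\nu(x)$ depends only on $x$, the cells and the sign of $\nu_0$.

*Step 4: the support cannot skip zero.* Suppose that $t_l<0<t_{l+1}$. By alternation, one of $\nu_l,\nu_{l+1}$ is positive. Move the corresponding support point to $0$, which preserves the order of the points.

On the new $k+1$ points, choose a non-zero $\nu'$ with $P_{\nu'}(C_j)=0$ for $j=1,\ldots,k$. It has mass zero, and its density has a zero in each cell. By Lemma A.1(a), its masses are non-zero and alternate. After changing its sign if necessary, they have the same signs as $\nu_0,\ldots,\nu_k$.

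The derivation of (12) applies to $\nu'$, so $F_{\nu'}$ and $F_\nu$ have the same sign everywhere. Hence $\nu'$ is admissible and $\nu'\{0\}>0$, contradicting (11).

*Step 5: conclusion.* If all support points lie strictly on one side of zero, then each of $P^\pm_\nu$ equals either $0$ or $P_\nu$, and (10) is clear. Otherwise, Step 4 and (11) show that $t_l=0$ and $\nu_l<0$ for some $l$.

Consider $P_\nu^+$, which is zero if $l=k$. If $l<k$, its density is $g-g_l$. Put $z=y_{l+1}$. By Lemma A.1(b), $g-g_l>0$ on $(-\infty,z]$ and $g-g_l>g$ on $(z,\infty)$. Therefore

$$
P^+_\nu(A)\ge F_\nu(\max(b,z))-F_\nu(\max(a,z)).
$$

If $b\le z$ or $a\ge z$, this gives (10) directly. If $a<z<b$, it gives (10) because $z\in C_{l+1}$, so that $F_\nu(z)\le0$ by (12).

Now consider $P^-_\nu$, which is zero if $l=0$. If $l\ge1$, its density is $g_{l-1}$, and $\nu_{l-1}>0$. Put $z=y_l$. By Lemma A.1(b), $g_{l-1}>g$ on $(-\infty,z]$ and $g_{l-1}>0$ on $(z,\infty)$. Therefore

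$$
P^-_\nu(A)\ge F_\nu(\min(b,z))-F_\nu(\min(a,z)).
$$

Here $F_\nu(z)\ge0$ by (12), and (10) follows in the same way. This proves (3). Taking $A=\mathbb R$ gives (4). ∎

### A.3 Proof of Theorem 3.2

On the event in (B), $\mu_\theta$ is feasible in Step 1, so $|F_{\mu_\theta}-F_{\mu^*}|\le2m$. By (B) and Theorem 3.1, for every interval $A$,

$$
n^\pm(\mathcal I_A)\ge P^\pm_{\mu_\theta}(A)-m(\partial A)\ge P^\pm_{\mu^*}(A)-3m(\partial A)=q^\pm(A).
$$

For disjoint intervals $A_j$ we have $n^\pm(\mathcal I)\ge\sum_j\{n^\pm(\mathcal I_{A_j})-|\mathcal I_{A_j}\setminus\mathcal I|\}$. This proves (1).

For (5), use $\ell^\pm(\mathcal I_A)\ge q^\pm(A)$ together with

$$
|\mathcal I_A|\le P_{\mu^*}(A)+m(\partial A)=\mu^*\{0\}P_0(A)+q^+(A)+q^-(A)+7m(\partial A).\qquad∎
$$

### A.4 Proof of Proposition 3.3

For each non-empty set $\mathcal J$ in (B), choose points at which $F_{\mathcal J}$ equals $1,\ldots,|\mathcal J|-1$. There are at most $2n$ points in all. By monotonicity, a bound at these points extends to all of $\mathbb R$ at the cost of adding 1. Part (a) now follows from Hoeffding's inequality and a union bound.

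For (b), we first show that for $r>0$ and all $v$,

$$
\log\{1+(e^r-1)\Phi(v-r)\}\le r\,\Phi(v). \tag{13}
$$

Put $\xi=\Phi(v-r)$. The function $u\mapsto\log\{1+(e^u-1)\xi\}$ is convex and vanishes at zero. Its value at $r$ is therefore at most $r\xi'$, where $\xi'$ is its derivative at $r$. This derivative satisfies $\operatorname{logit}\xi'=\operatorname{logit}\xi+r$.

Comparing a square with its inscribed disc gives $\{2\Phi(v)-1\}^2\ge1-e^{-v^2/2}$. Hence $\Phi(1-\Phi)\le\varphi$, so $\operatorname{logit}\Phi$ has slope at least one. Thus $\xi'\le\Phi(v)$, which proves (13).

By (F4) and (13),

$$
\mathbb E\exp\{(r/\Lambda)\hat F_{\mathcal J}(y-r)\}\le\exp\{(r/\Lambda)F_{\mathcal J}(y)\}.
$$

So $\hat F_{\mathcal J}(y-r)>F_{\mathcal J}(y)+\Lambda u/r$ has probability at most $e^{-u}$. The same holds after reflecting $X$.

Take $u=\log(8n^2/\alpha)$ and a union bound over the $2n$ points, the two directions, and $r=1/k$ for $k\le n$. With probability at least $1-\alpha/2$,

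$$
\hat F_{\mathcal J}(y-1/k)-k\kappa\le F_{\mathcal J}(y)\le\hat F_{\mathcal J}(y+1/k)+k\kappa \tag{14}
$$

for all three sets, all $y$ and all $k\le n$. For $k>n$, (14) is trivial. Since the increments of $\hat F_{\mathcal J}$ are at most those of $\hat F$, (14) implies $|\hat F_{\mathcal J}-F_{\mathcal J}|\le m$.

Finally, a one-sided normal bound at an index maximizing $|\theta_i|$ shows that $\max_i|\theta_i|\le B$ with probability at least $1-\alpha/2$. ∎

### A.5 Proof of Proposition 4.1

Let $H(G,G')\le h$. The laws of the data under $G$ and $G'$ are within $h\sqrt{n'}$ in total variation.

Under $G'$, the count $n^0(\mathcal I_A)$ is binomial with mean $\lambda'=n'G'\{0\}P_0(A)$. By Chebyshev's inequality, $U\ge\lambda'-K\sqrt{\lambda'}$ with probability at least $1-\alpha-K^{-2}$. This event involves only the data, so under $G$ its probability is smaller by at most $h\sqrt{n'}$.

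Likewise, under $G'$ we have $V\le n'P^\pm_{G'}(A)+K\sqrt{n'}/2$ with probability at least $1-\alpha-K^{-2}$, and this event transfers to $G$ in the same way. Under $G$, we have $n^\pm(\mathcal I_A)\ge n'P^\pm_G(A)-K\sqrt{n'}/2$ with probability at least $1-K^{-2}$.

Letting $G'$ approach the relevant supremum proves both claims. ∎

### A.6 Proof of Theorem 4.2

The measure $\mu^*/n$ need not be close to $G$ in Hellinger distance. We show that it becomes close once its difference from $G$ is cut off far from zero.

Below, $C$ denotes absolute constants and $\eta$ is sufficiently small. We work on the event of § A.4, which has probability at least $1-\alpha$ given $\theta$. Put

$$
G_1=\mu^*/n,\qquad \nu=G_1-G_\theta,\qquad \beta=\sqrt{2L},\qquad\gamma=\beta L,\qquad \bar f=f_{G_\theta}+\eta,\qquad w=\sqrt{L\eta\bar f}.
$$

Note that $\eta\le w\le\sqrt{L\eta}$.

*Step 1: the margin.* Split the integral for $f'_{G_\theta}(x)$ according to whether $|x-t|\le\beta$. This gives $|\bar f'|\le\beta f_{G_\theta}+\beta\varphi(\beta)\le\beta\bar f$. Hence

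$$
w(x')\le w(x)e^{\beta|x'-x|/2}. \tag{15}
$$

By (14), for $k\ge\beta$,

$$
m(x)\le F_{[n]}(x+2/k)-F_{[n]}(x-2/k)+3k\kappa\le 4e^2n\bar f(x)/k+3k\kappa .
$$

Taking $k=\lceil\beta\sqrt{\bar f(x)/\eta}\,\rceil$ gives $m\le Cnw$, which is (9). It follows that $D=F_\nu$ satisfies $|D|\le2m/n\le Cw$ on $\mathbb R$.

*Step 2: analytic continuation.* We use the three-lines theorem, as Polyanskiy and Wu (2019) do for related mixture problems. Write $D(z)=\int\varphi(z-t)M(t)\,dt$, where $M(t)=\nu(-\infty,t]$ and $|M|\le1$. Then $D$ is entire and $|D(x+iy)|\le e^{y^2/2}$.

Fix $x$, and consider $D(z)/\cosh\{\beta(z-x)\}$ on the strip $0\le\operatorname{Im}z\le1/\beta$. The denominator has modulus at least $\cos1$, so the ratio is bounded by $C$ on the strip. By (15), it is bounded by $Cw(x)$ on the real axis. The three-lines theorem gives, for $0\le y\le1/\beta$,

$$
|D(x+iy)|\le Cw(x)^{1-\beta y}\le Cw(x)e^{\gamma y},
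$$

where we used $w\ge e^{-L}$. For $y>1/\beta$ we have $w(x)e^{\gamma y}\ge1$, so the bound $e^{y^2/2}$ is enough.

By conjugation, and by Cauchy's estimate on circles of radius $1/\gamma$, we obtain for all real $x,y$

$$
|D(x+iy)|+\gamma^{-1}|D'(x+iy)|\le Cw(x)e^{\gamma|y|+y^2}. \tag{16}
$$

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and put $\rho=1-\gamma^{-2}$. For a standard normal $Z$, we have $\mathbb E\varphi(u+iZ/\gamma)=\varphi_{\sqrt\rho}(u)$. So $Q=\varphi_{\sqrt\rho}*M$ satisfies $Q(x)=\mathbb E D(x+iZ/\gamma)$, and (16) gives

$$
|Q|\le Cw,\qquad |Q'|\le C\gamma w. \tag{17}
$$

Also $Q'=\varphi_{\sqrt\rho}*\nu$, which is integrable.

*Step 3: the cutoff.* Put $R=\gamma\sqrt\rho$ and $S=\beta R\le2L^2$, and define

$$
c(t)=\int_{-S}^S\varphi_R(t-u)\,du,\qquad c_+(t)=\int_S^\infty\varphi_R(t-u)\,du,\qquad \chi(x)=\min\{1,e^{(S-|x|)/\gamma}\}.
$$

Completing the square gives

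$$
\varphi(x-t)\varphi_R(t-u)=\varphi_\gamma(x-u)\,\varphi_{\sqrt\rho}\big(x-\gamma^{-2}(x-u)-t\big). \tag{18}
$$

Integrating (18) over $|u|\le S$ shows that $c(t)\varphi(x-t)\le C\chi(x)$. Integrating it also against $\nu(dt)$, and using (15), (17) and $\beta\le\gamma$, gives

$$
|f_{c\nu}(x)|\le C\gamma w(x)\int_{-S}^S\varphi_\gamma(x-u)e^{|x-u|/(2\gamma)}\,du\le C\gamma w(x)\chi(x). \tag{19}
$$

Next, use (18) with $u>S$ and substitute $v=x-u$. For any interval $A$,

$$
\int c_+(t)P_t(A)\,\nu(dt)=\int\varphi_\gamma(v)\int_{A\cap(S+v,\infty)}Q'(x-\gamma^{-2}v)\,dx\,dv.
$$

The inner integral is over an interval, so the whole expression is at most $2\sup|Q|\le C\sqrt{L\eta}$ in absolute value.

Now $1-c(t)=c_+(t)+c_+(-t)$, and $c_+(t)\le\Phi(-\beta)\le\eta$ for $t\le0$. Thus $c(0)\ge1-2\eta$, and $(1-c(t))\mathbb 1\{t>0\}$ differs from $c_+(t)$ by at most $\eta$. We conclude that

$$
\Big|\int_{t>0}(1-c(t))P_t(A)\,\nu(dt)\Big|\le C\sqrt{L\eta}. \tag{20}
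$$

By symmetry, the same holds for $t<0$.

*Step 4: a nearby distribution.* Define the non-negative measure $\tilde G=(1-c)G+cG_1$, so that $\tilde G-G=c\nu+c(G_\theta-G)$. By (19), $|f_{\tilde G}-f_G|\le\Delta$, where

$$
\Delta=C\gamma w\chi+|f_{c(G_\theta-G)}|
$$

depends only on $\theta$. The second term is zero if $\theta$ is fixed. If $\theta$ is random, its mean square at $x$ is at most

$$
n^{-1}\int c(t)^2\varphi(x-t)^2\,G(dt)\le C\eta\,\chi(x)f_G(x).
$$

In both cases $\mathbb Ef_{G_\theta}=f_G$. Since $\gamma^2L=2L^4$, it follows that

$$
\mathbb E\Delta^2\le CL^4\eta\,(f_G+\eta)\,\chi.
$$

We have $(\sqrt{f_{\tilde G}}-\sqrt{f_G})^2\le\min(\Delta^2/f_G,\Delta)$. Use the first bound where $f_G\ge\eta$, and the second, with the Cauchy–Schwarz inequality, elsewhere. This gives

$$
\mathbb E\int\min(\Delta^2/f_G,\Delta)\,dx\le CL^4\eta\int\sqrt\chi\,dx\le C\eta L^6.
$$

By Markov's inequality, outside a further event of probability $C/L$,

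$$
\|\sqrt{f_{\tilde G}}-\sqrt{f_G}\|_2\le h/2.
$$

By the Dvoretzky–Kiefer–Wolfowitz inequality and $nh^2\ge L^7$, at a further cost of $C/L$ we may assume that the distribution functions of $G_\theta$ and $G$ differ by at most $h$.

Let $\zeta=\tilde G(\mathbb R)$ and $G'=\tilde G/\zeta$. The triangle inequality in $L^2$ gives first $|\sqrt\zeta-1|\le h/2$, and then $H(G,G')\le h$.

*Step 5: conclusion.* We have

$$
(1-2\eta)G_1\{0\}\le\tilde G\{0\}=\zeta G'\{0\}\le\zeta\,\pi(G,h).
$$

So $\mu^*\{0\}\le(1+Ch)n\pi(G,h)$, and (7) follows from (5).

The left inequality in (8) holds on the event in (B), by § A.3. For the right inequality, (B) and $m\le Cnh$ give

$$
n^+(\mathcal I_A)-\ell^+(\mathcal I_A)\le-nP^+_\nu(A)+Cnh.
$$

By the definition of $\tilde G$,

$$
-P_\nu^+(A)=\{P^+_G(A)-\zeta P^+_{G'}(A)\}+\int_{t>0}c(t)P_t(A)\,(G_\theta-G)(dt)-\int_{t>0}(1-c(t))P_t(A)\,\nu(dt).
$$

The first term is at most $\omega_A^+(G,h)+Ch$. The second is at most $Ch$, because $c(t)P_t(A)\mathbb 1\{t>0\}$ has total variation bounded by an absolute constant. The third is at most $Ch$ by (20). The negative direction is symmetric. ∎

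### A.7 Proof of Corollary 4.3

The assumption on $\Lambda$ gives $\eta\to0$ and $h\to0$. We bound $\pi(G,h)$ using the Fejér kernel, following Jin (2008). Let

$$
k_\sigma(t)=\int_{-1}^1(1-|u|)\cos(\sigma ut)\,du=\Big\{\frac{\sin(\sigma t/2)}{\sigma t/2}\Big\}^2.
$$

Then $k_\sigma=\varphi*v$, where $v(x)=\int_{-1}^1(1-|u|)e^{\sigma^2u^2/2}\cos(\sigma ux)\,du$ and $|v|\le e^{\sigma^2/2}$. Take $\sigma^2=\log(1/h)$. If $H(G,G')\le h$, then $\|f_{G'}-f_G\|_1\le2h$, so

$$
G'\{0\}\le\int k_\sigma\,dG'\le\int k_\sigma\,dG+2\sqrt h.
$$

By dominated convergence, the right side tends to $G\{0\}$. If $G$ has a bounded density, it is $O(1/\sigma)=O(L^{-1/2})$.

Work on the event of Theorem 4.2, where $\sup m\le Cnh=o(n)$. Subtracting the three bands in (B) gives

$$
n^0(\mathcal I_A)\ge n^0([n])P_0(A)-3m(\partial A),
$$

and $n^0([n])/n\to G\{0\}$ in probability. The two non-negative differences $n^\pm(\mathcal I_A)-\ell^\pm(\mathcal I_A)$ add up to the left side of (7) minus $n^0(\mathcal I_A)$. This is $o(n)$ uniformly in $A$. ∎

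### A.8 Proof of Proposition 4.4

The ratio $r(x)=f_G(x)/\varphi(x)=\int e^{tx-t^2/2}G(dt)$ is convex. So $r-c_G$ is the sum of a non-negative non-decreasing function and a non-negative non-increasing function.

Thus $f_G$ is a mixture of three densities from the monotone model, in which the zero label has weight $c_G$. Drawing the labels independently produces data with density $f_G$ and a binomial number of zero labels with mean $nc_G$. The probability bound follows from the validity of $U$ given the labels and Chebyshev's inequality.

If $G$ gives mass to both signs, then $r-G\{0\}$ is positive and continuous, and tends to infinity in both directions. Its infimum is therefore positive. ∎
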